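# Limit laws and sharp bounds for the selection of a correlation structure by QIC in crossover and other designs with repeated measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample behaviour of the quasi-likelihood information criterion (QIC) as a selector of the working correlation in generalized estimating equations (GEE). Responses may be Gaussian or not. The mean model is correct, the cluster size and the number of parameters are fixed, and the list of $M$ structures contains independence and a correct structure.

The criterion selects an efficient structure with probability tending to one if and only if independence is already efficient. Between two correct structures with asymptotically linear estimators it is, except in a degenerate case, a fair coin. After selection, a sandwich interval of level $1-\gamma$ has limiting coverage at least $(1-\gamma)^M$. At the usual levels this bound is sharp, over true correlations and covariates, for a class of lists that includes the list of independence, exchangeable, autoregressive and Kronecker structures in a three-period design. For that list, the worst-case coverage of a 95% interval is 81.45%. In the absence of limiting ties, the excess risk of the selected estimator is at most four times that of working independence, and the constant cannot be lowered over all lists.

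## 1 Introduction

In a crossover experiment each unit receives a sequence of treatments, and it is often measured several times under each of them. GEE account for the dependence among these measurements through a working correlation matrix (Liang and Zeger, 1986). Any working matrix gives a consistent estimator, but only a good one gives an efficient estimator. It is therefore common to fit several structures, retain the one with the smallest QIC (Pan, 2001), and report its intervals as though it had been fixed in advance.

Cruz, Melo and Martinez (2022) proposed the Kronecker product of a between-period and a within-period matrix for these designs, and their evidence rests largely on that procedure. In a simulation with three periods and five measurements per period, QIC usually preferred the true Kronecker structure to the independence, exchangeable and autoregressive ones. In an arterial pressure trial and a dairy cattle trial, QIC chose a Kronecker structure, and the treatment and carryover effects were then tested under it.

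The performance of QIC has been questioned before. Hin and Wang (2009) regarded its first term as uninformative about the correlation and kept only the trace term, which gives the correlation information criterion (CIC). Barnett et al. (2010) and Westgate (2014) observed that criteria of this kind choose the unstructured matrix too often. Zhou and Qu (2012) and Imori (2015) constructed consistent selectors on other principles, while Nikoloulopoulos (2016) and Inan, Latif and Preisser (2018) proposed further competitors. On the other hand, Leeb and Pötscher (2005) showed how variable selection distorts inference, and Berk et al. (2013) protected against every possible selector by using simultaneous intervals.

To our knowledge, QIC as a selector of correlation structures has been assessed mainly by simulation, and three questions have no general answer: i) with what probability it finds the correct structure, ii) whether the intervals reported afterwards are valid, and iii) how efficient the selected estimator is. Results on variable selection do not settle them, because here every candidate estimates the same parameter consistently and has a valid interval of its own.

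In this study we answer these questions for a fixed cluster size and a growing number of units.

- We obtain the limit law of the criterion (Theorem 3.1).
- We show that the choice between two correct structures is, outside a degenerate case, a fair coin. In a class of linear models, no weight on the trace term does better against the unstructured matrix (Theorem 3.3).
- We find the exact worst-case coverage for lists that satisfy a linear independence condition (Theorem 3.4). With suitable covariates, QIC acts like an adversary who knows the parameter and reports an interval that misses it whenever one is available.
- We give sharp bounds on the loss of efficiency (Theorem 3.5).

The second section defines the model and the third states the results. The fourth evaluates them in specific crossover designs, and the fifth considers the two trials above. Proofs are in the Appendix.

## 2 Crossover designs with repeated measures

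Unit $i=1,\dots,n$ is observed $L$ times in each of $P$ periods, so its response $Y_i$ has length $m=PL$. Taking $P=1$ gives an ordinary longitudinal study. The design matrix $X_i$ contains the period, time, treatment and carryover terms and any other covariates. The mean $\mu_i(\beta)$ is the inverse link applied to $X_i\beta$. With $A_i=\operatorname{diag}V(\mu_i)$ for a variance function $V$, put
$$Z_i(\beta)=A_i^{-1/2}\,\partial\mu_i/\partial\beta^T,\qquad e_i(\beta)=A_i^{-1/2}(Y_i-\mu_i).$$
The argument is omitted at the true value $\beta_0$. For an inverse working matrix $W$, the estimating equation is
$$U_n(\beta,W)=\frac1n\sum_{i=1}^n Z_i(\beta)^TWe_i(\beta)=0 .$$
Write $H(W)=E(Z_i^TWZ_i)$ and $\Omega=H(I)$.

Structure $k=0,\dots,M-1$ yields a working matrix $\hat R_k$, an estimator $\hat\beta_k$ and its sandwich covariance matrix $\hat V_k$. Let $QL$ be the quasi-likelihood under independence, whose gradient is $nU_n(\beta,I)$. We consider
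$$QIC^{(\kappa)}_k=-2QL(\hat\beta_k)+\kappa\operatorname{tr}\Big\{\sum_i Z_i(\hat\beta_k)^TZ_i(\hat\beta_k)\,\hat V_k\Big\}.\tag{1}$$
Pan's criterion is $QIC=QIC^{(2)}$, and $\kappa=\infty$ stands for CIC. One dispersion estimate is used for all structures. It multiplies (1) by a common factor and does not affect the choice, so we omit it and absorb the true dispersion into $V$.

The following conditions hold throughout.

**(C1)** The pairs $(X_i,Y_i)$ are independent and identically distributed, $X_i$ is bounded and $E|Y_i|^4<\infty$. Also $E(e_i\mid X_i)=0$ and $\operatorname{Var}(e_i\mid X_i)=R_0$, and both $R_0$ and $\Omega$ are positive definite. The inverse link and $V$ are smooth, with $V>0$, near the closure of the set where they are evaluated at $\beta_0$.

**(C2)** Each $\hat R_k$ converges in probability to a positive definite matrix $R_k$, and $\hat\beta_k$ is a consistent root of $U_n(\beta,\hat R_k^{-1})=0$.

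**(C3)** Structure 0 is *correct*, meaning that its limit is the true $R_0$. Structure 1 is independence.

The Kronecker structure is $\Psi\otimes R_w$, where $\Psi$ acts between periods and $R_w$ within periods. The moment statistic given by Cruz et al. (2022) for $\psi_{jj'}$ has limit $\psi_{jj'}\operatorname{tr}(R_w^2)$, so we understand it as divided by $\operatorname{tr}(\hat R_w^2)$.

## 3 Selection of the correlation matrix

Let $\xi(W)$ be the Gaussian limit of $\xi_n(W)=n^{-1/2}\sum_iZ_i^TWe_i$, which is linear in $W$. With $W_0=R_0^{-1}$, define
$$T(W)=\Omega^{1/2}H(W)^{-1}\xi(W),\qquad T_0=T(W_0),\qquad \Delta(W)=T(W)-T_0 .$$
Put $\Delta_k=\Delta(R_k^{-1})$ and $v_k=E|\Delta_k|^2$. Thus $v_k$ is the excess risk of structure $k$ in the metric used by QIC. The structure is *efficient* if $v_k=0$.

**Theorem 3.1.** *Jointly in $k$,*
$$\sqrt n\,\Omega^{1/2}(\hat\beta_k-\beta_0)\xrightarrow{d}T_0+\Delta_k,$$
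$$QIC_k-QIC_0\xrightarrow{d}s_k=|\Delta_k|^2-2\langle\Delta_k,\Delta_1\rangle+2v_k,\tag{2}$$
*and $T_0$ is independent of the process $\Delta$. Suppose there are no ties, that is, no two of the $s_k$ are almost surely equal. Then the selected index and the normalized error of the selected estimator converge jointly in distribution to $J=\arg\min_k s_k$ and $T_0+\Delta_J$.*

*Proof.* See Appendix A.1.

The middle term of (2) rewards an estimator for erring in the same direction as the independence estimator. It is not centred noise, since
$$Es_k=3\,E|\Delta_k-\Delta_1/3|^2-v_1/3.\tag{3}$$
On average, QIC aims at a point one third of the way from the efficient estimator to the independence estimator.

For a fixed contrast $a^T\beta$, the *selected interval* is $a^T\hat\beta_k\pm z(a^T\hat V_ka)^{1/2}$ at the selected $k$, where $z=\Phi^{-1}(1-\gamma/2)$.

**Corollary 3.2.**

*(i) QIC selects an efficient structure with probability tending to one if and only if $v_1=0$.*

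*(ii) If $M=2$ and $v_1>0$, the correct structure is selected with limiting probability at least $\Pr(\chi_1^2\le2)\approx0.8427$, with equality when $\operatorname{Var}\Delta_1$ has rank one. The limiting coverage of the selected interval is at most $1-\gamma$.*

*(iii) If $\kappa_n\to\infty$, then $QIC^{(\kappa_n)}$ selects an efficient structure with probability tending to one, and the coverage tends to $1-\gamma$.*

*Proof.* See Appendix A.1.

Two correct structures are tied in (2). This occurs, for example, when a true Kronecker structure is compared with the unstructured matrix, and the next order then decides. Let $\dot\Delta[g]$ be the derivative of $\Delta$ at $W_0$ in the direction $g$.

**Theorem 3.3.** *Let $\hat R$ and $\hat R'$ be estimators of $R_0$ that are asymptotically linear, with centred, square-integrable influence functions. Let $G$ be the limit of $\sqrt n(\hat R^{-1}-\hat R'^{-1})$, taken jointly with $\xi$, and put $\Gamma=-2\langle\Delta_1,\dot\Delta[G]\rangle$. Assume that $\Gamma$ is not almost surely zero.*

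*(i) If $\kappa_n=o(\sqrt n)$, then*
$$\sqrt n\,\{QIC^{(\kappa_n)}(\hat R)-QIC^{(\kappa_n)}(\hat R')\}\xrightarrow{d}\Gamma,$$
*and each structure is preferred with probability tending to $1/2$.*

*(ii) Suppose that $Y_i=X_i\beta_0+e_i$ with $e_i$ independent of $X_i$. Suppose also that either all third moments of $e_i$ vanish or the model has a free mean for each of the $m$ cells. Let $\hat R'$ be the unstructured estimator $\hat S=n^{-1}\sum_ie_i(\tilde\beta)e_i(\tilde\beta)^T$, with $\tilde\beta$ being $\sqrt n$-consistent. Let $\hat R=\pi(\hat S)+o_p(n^{-1/2})$, with $\pi$ differentiable and $\pi(R_0)=R_0$. Then, for every nonrandom sequence $\kappa_n\in[0,\infty]$,*
$$\limsup_n\Pr\{QIC^{(\kappa_n)}(\hat R)\le QIC^{(\kappa_n)}(\hat S)\}\le\tfrac12 .$$

*Proof.* See Appendix A.2.

The value $1/2$ in (i) depends neither on the response distribution nor on the number of superfluous correlation parameters.

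For the worst-case results, call a list *separated* if $M\le m$, each $R_k$ depends only on $R_0$, and the following holds. There is a sequence of true matrices, for which structure 0 is correct, along which
$$R_0\to ff^T,\qquad R_k\to\bar R_k\quad(k\ge1),$$
where the $\bar R_k$ are positive definite and the vectors $\bar R_1^{-1}f,\dots,\bar R_{M-1}^{-1}f$ are linearly independent. Section 4 verifies this for the list simulated by Cruz et al. (2022).

**Theorem 3.4.**

*(i) The lower limit of the coverage of the interval selected by QIC is at least $(1-\gamma)^M$.*

*(ii) Let the list be separated and $z^2>2$. For every $\varepsilon>0$ there are a Gaussian linear model with free cell means and a contrast for which the upper limit of the coverage is at most $(1-\gamma)^M+\varepsilon$.*

*(iii) Let the list be separated and $M\ge3$. For every $\varepsilon>0$ there is such a model in which the upper limit of the probability of selecting the correct structure is at most $\varepsilon$.*

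*Proof.* See Appendix A.3.

Part (i) is the simultaneous-interval argument and holds for any selector. Part (ii) shows that QIC has no better guarantee than the worst possible selector. Each model in (ii) and (iii) stays fixed as $n$ grows.

When there are no ties, the limit law of the selected estimator has risk $E|T_0|^2+\mathcal E$, where $\mathcal E=E|\Delta_J|^2$. Let $\sigma^2$ be the largest eigenvalue among the matrices $\operatorname{Var}\Delta_k$.

**Theorem 3.5.** *Suppose that there are no ties and $v_1>0$.*

*(i) $\mathcal E\le4v_1$, and the supremum of $\mathcal E/v_1$ over all models and finite lists is 4.*

*(ii) $\sqrt{\mathcal E}\le\frac23\sqrt{v_1}+10\sigma\sqrt M$. Hence $\limsup\mathcal E/v_1\le4/9$ along any sequence of models with $M\sigma^2/v_1\to0$, and $4/9$ cannot be lowered.*

*Proof.* See Appendix A.4.

Thus a long list can make selection worse than ignoring the correlation altogether. When the list is short and the errors are spread over many parameters, QIC secures approximately five ninths or more of the available gain.

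## 4 Numerical study

All values below are limits as $n\to\infty$ computed from closed forms; no simulation is involved. Errors are Gaussian, the link is the identity, sequences are equally likely, and each period-by-time cell has a free mean. Correlation parameters are estimated by moments.

**A list of four structures.** Let $P=3$ and $L\ge4$. Compare $\Psi\otimes AR(1)$ with independence and with the exchangeable and $AR(1)$ structures on all $3L$ measurements. Take $f=(1,-1,1)^T\otimes\mathbf 1_L$, so that $ff^T$ is a limit of Kronecker matrices of this form. The average correlation and the average lag-one correlation tend to
$$\rho=\frac{L-3}{3(3L-1)},\qquad\alpha=\frac{3L-5}{3L-1},$$
both in $(0,1)$.

For the exchangeable structure, $\bar R^{-1}f$ is proportional to $f-c\mathbf 1$ with $c\neq0$. For the autoregressive structure, its first two entries are proportional to $1-\alpha$ and $(1-\alpha)^2$, so it lies outside the span of $f$ and $\mathbf 1$. The list is therefore separated.

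The worst-case coverage of a 95% interval is $0.95^4\approx0.8145$. To guarantee 95% with a fixed multiplier, 1.96 must be raised to about 2.49, and this suffices. The contrast can be taken to be the treatment effect of the design AAB/BAA, adjusted for time-varying covariates whose distribution depends on the sequence (Appendix A.3).

**The design ABA/BAB.** Failures also occur without additional covariates. Allow one treatment effect for each time within the period, and let $\psi_{12}=\psi_{23}=\rho_1$ and $\psi_{13}=\rho_2$. A Kronecker working matrix with this between-period factor weights the three periods by $(\omega/2,\,\omega-1,\,\omega/2)$, whatever its within-period factor, where
$$\omega=\frac{2(1+\rho_1)}{3+4\rho_1+\rho_2}.$$

Take $\rho_1=1/4$ and $\rho_2=1/2$. Let structure 2 have an exchangeable between-period factor, whose parameter tends to $1/3$. Structures 0, 1 and 2 give $\omega=5/9$, $2/3$ and $4/7$, so $\Delta_2=\Delta_1/7$. By (2), the correct structure wins exactly when $|\Delta_1|^2/v_1<2/13$. For $R_w=I$ this ratio is distributed as $\chi^2_L/L$, which gives Table 1.

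| $L$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Probability | 0.305 | 0.143 | 0.021 | 0.001 |

*Table 1. Limiting probability that QIC selects the correct structure.*

The structure is usually misidentified here, although little efficiency is lost by choosing structure 2.

For a loss of coverage in the same design, take a single treatment effect, $M=2$, and an exchangeable $\Psi$ whose parameter approaches one. The error of the independence estimator is then dominated by the scalar $\Delta_1$. The coverage of the 95% interval approaches
$$0.95\Pr(\chi_1^2\le2)+\Pr(2<\chi_1^2\le1.96^2)\approx0.908 .$$

**The design AB/BA.** Take a single treatment effect, so that $X_i=(I_m,\pm x)$ with $x=(1,-1)^T\otimes\mathbf 1_L$. Let the truth be $\Psi\otimes AR(1)$, with $L\ge3$ and a nonzero autoregressive parameter, and compare this structure with $\hat S$.

Only the treatment coordinate of $\Delta(W)$ is nonzero. It is proportional to $\{w(W)-w(W_0)\}^T\zeta$, where $w(W)=Wx/x^TWx$ and $\zeta\sim N(0,R_0)$ is independent of $G$. Here $w(I)\ne w(W_0)$. Moreover, the Kronecker weights are antisymmetric between the two periods, whereas the unstructured weights have a nondegenerate symmetric part at order $n^{-1/2}$. Hence $\Gamma$ is not almost surely zero.

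QIC therefore prefers the Kronecker structure with limiting probability $1/2$. For CIC this probability is zero, as shown at the end of Appendix A.2.

## 5 Application

We take the correlation estimates of Cruz et al. (2022) as true values. The mean model contains only cell means and direct treatment effects. It is simpler than theirs, so the figures illustrate the theory and are not a reanalysis.

The arterial pressure trial uses all six orders of three treatments. Its within-period matrix is exchangeable, and $(\psi_{12},\psi_{13},\psi_{23})=(0.0537,0.4486,0.3756)$. With $\Pi=I-\mathbf 1\mathbf 1^T/3$, the variance of the independence estimator of a treatment contrast, relative to the efficient one, is
$$\tfrac14\operatorname{tr}(\Pi\Psi)\operatorname{tr}(\Pi\Psi^{-1})\approx1.163 .$$
By symmetry among the treatments, $\Delta_1$ is isotropic in two dimensions, so $|\Delta_1|^2/v_1$ is standard exponential. When these two structures are compared, QIC chooses independence with limiting probability $e^{-2}\approx0.135$.

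These are precisely the samples in which the independence estimator is furthest from the efficient one. Consequently, the selected estimator retains a much larger fraction, $3e^{-2}\approx0.406$, of the excess variance. Its relative variance is about 1.066.

The dairy cattle trial is an AB/BA design with an exchangeable within-period matrix. There $x$ is an eigenvector of the true correlation matrix, so $v_1=0$. QIC selects an efficient structure in the limit, but independence is already one of them.

## 6 Conclusions

Under (C1)–(C3), a smallest QIC does not reliably identify the correlation structure, however many units are observed. Its first term draws the choice towards the errors of the independence estimator. For separated lists and the usual confidence levels, this can damage coverage as much as any selection rule can.

Letting the weight of the trace term diverge restores first-order efficiency and coverage, which supports the recommendation of Hin and Wang (2009) for estimation. It does not yield parsimony. In the setting of Theorem 3.3(ii), no weight makes a true Kronecker structure beat the unstructured matrix more than half of the time. A claim that the correlation *is* a Kronecker product calls for another kind of criterion.

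The extremal models of Theorems 3.4 and 3.5 use strong correlation and specially constructed covariates, so they describe guarantees rather than typical losses. For a given trial, the limiting loss can be evaluated from (2). We have not treated small numbers of units, growing cluster sizes, or versions of QIC with a different dispersion estimate for each structure.

## Appendix A

We repeatedly use the fact that a polynomial in a Gaussian vector is either almost surely zero or almost surely nonzero.

### A.1 Proof of Theorem 3.1 and Corollary 3.2

*Expansions.* Let $\mathcal W$ be a compact convex set of positive definite matrices containing every $R_k^{-1}$ in its interior. Remainders below are uniform over $W\in\mathcal W$ and over bounded symmetric directions $g$.

Since $E(e_i\mid X_i)=0$, we have $E\,\partial_\beta U_n(\beta_0,W)=-H(W)$. Apply the uniform law of large numbers on a small fixed ball about $\beta_0$. With probability tending to one, the map $\beta\mapsto\beta+H(W)^{-1}U_n(\beta,W)$ is a contraction of this ball into itself for all $W\in\mathcal W$. It therefore has a unique fixed point $\hat\beta(W)$, which is smooth in $W$ by the implicit function theorem and satisfies $\hat\beta(W)-\beta_0=O_p(n^{-1/2})$. By (C2), $\hat\beta_k=\hat\beta(\hat R_k^{-1})$ with probability tending to one.

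A Taylor expansion gives
$$\sqrt n\,U_n(\hat\beta(W),g)=\xi_n(g)-H(g)\sqrt n\{\hat\beta(W)-\beta_0\}+o_p(1).\tag{4}$$
Put $T_n(W)=\sqrt n\,\Omega^{1/2}\{\hat\beta(W)-\beta_0\}$. Taking $g=W$ in (4),
$$T_n(W)=\Omega^{1/2}H(W)^{-1}\xi_n(W)+o_p(1).$$
Implicit differentiation gives $\hat\beta'(W)[g]=-(\partial_\beta U_n)^{-1}U_n(\hat\beta(W),g)$. By (4) again,
$$T_n'(W)[g]=\Omega^{1/2}H(W)^{-1}\{\xi_n(g)-H(g)H(W)^{-1}\xi_n(W)\}+o_p(1).$$
As $\xi_n$ is a finite-dimensional linear map, the central limit theorem yields $T_n\xrightarrow{d}T$ in $C^1(\mathcal W)$.

Let $F_n(W)=2QL(\hat\beta(I))-2QL(\hat\beta(W))$. The gradient of $QL$ vanishes at $\hat\beta(I)$, and its Hessian is $-n\{\Omega+o_p(1)\}$ at points within $O_p(n^{-1/2})$ of $\beta_0$. Expanding $QL$ and its gradient about $\hat\beta(I)$ gives
$$F_n(W)=|T_n(W)-T_n(I)|^2+o_p(1),\tag{5}$$
$$F_n'(W)[g]=2\langle T_n(W)-T_n(I),T_n'(W)[g]\rangle+o_p(1).\tag{6}$$

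The trace in (1) is $c_n(W)=C_n(\hat\beta(W),W)$, where
$$C_n(\beta,W)=\operatorname{tr}\Big\{\Omega_nH_n^{-1}\Big(\frac1n\sum_iZ_i^TWe_ie_i^TWZ_i\Big)H_n^{-1}\Big\}.$$
Here $\Omega_n$ and $H_n$ are the sample versions of $\Omega$ and $H(W)$, and all terms are evaluated at $\beta$. By the uniform law of large numbers, $c_n(W)\to c(W)=E|T(W)|^2$, and the first two derivatives of $C_n$ are bounded in probability.

*Proof of the theorem.* Since $R_0W_0=I$, we have $\operatorname{Cov}\{\xi(W),\xi(W_0)\}=H(W)$. Hence $\operatorname{Cov}\{T(W),T_0\}=\operatorname{Var}T_0$, which is the orthogonality used by Hausman (1978). Thus $\Delta$ is independent of $T_0$, and
$$c(W)=c(W_0)+E|\Delta(W)|^2.\tag{7}$$
By (5) and (7), $QIC_k-QIC_0$ converges to $|\Delta_k-\Delta_1|^2-|\Delta_1|^2+2v_k=s_k$. Without ties the minimizer is almost surely unique, and the continuous mapping theorem completes the proof. ∎

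*Proof of the corollary.* (i) Every efficient structure has $s_k=0$. If $v_1=0$, every inefficient one has $s_k\ge2v_k>0$. If $v_1>0$, then $s_1=2v_1-|\Delta_1|^2$ is negative with positive probability, and on that event no efficient structure is selected.

(ii) Structure 0 is selected on the event $B=\{|\Delta_1|^2\le2v_1\}$. Székely and Bakirov (2003) proved that $\Pr(Q\le x)\ge\Pr(\chi^2_1\le x)$ for all $x\ge1.54$ and every nonnegative quadratic form $Q$ of mean one in centred Gaussian variables. Taking $x=2$ gives the first claim.

Let $t_k$ be the standard normal limit of the studentized error of $a^T\hat\beta_k$. Since $t_0$ is independent of $B$, the limiting coverage is
$$(1-\gamma)\Pr(B)+(1-\gamma)-\Pr(|t_1|\le z,\,B).$$
Under a centred Gaussian law, the intersection of two symmetric convex sets has probability at least the product of their probabilities (Royen, 2014). The coverage is therefore at most $1-\gamma$.

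(iii) The criterion differences divided by $\kappa_n$ converge in probability to $v_k$. All efficient structures have studentized errors that differ from that of structure 0 by $o_p(1)$. ∎

### A.2 Proof of Theorem 3.3

(i) The segment joining $\hat R^{-1}$ and $\hat R'^{-1}$ lies within $O_p(n^{-1/2})$ of $W_0$. Integrating (6) along it,
$$\sqrt n\{F_n(\hat R^{-1})-F_n(\hat R'^{-1})\}\xrightarrow{d}\Gamma.\tag{8}$$
On this segment,
$$c_n'=\partial_WC_n+\partial_\beta C_n\,\hat\beta'=\partial_WC_n(\beta_0,W_0)+O_p(n^{-1/2}).$$
The leading term is a smooth function of sample means of square-integrable variables. Its value at the population means is $c'(W_0)$, which is zero by (7). Hence $c_n'=O_p(n^{-1/2})$ on the segment, and the two traces differ by $O_p(n^{-1})$. This is negligible after multiplication by $\sqrt n\,\kappa_n=o(n)$.

The variable $\Gamma$ is a homogeneous cubic polynomial in the centred Gaussian vector $(\xi,G)$. Changing the sign of that vector shows that $\Gamma$ is symmetric. As $\Pr(\Gamma=0)=0$, each sign has probability $1/2$.

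(ii) Define
$$K_{ni}(W)=WX_iH_n^{-1}\Omega_nH_n^{-1}X_i^TW,$$
and let $K_i(W)$ be the same expression with $H(W)$ and $\Omega$. Then $c_n(W)=n^{-1}\sum_i\hat e_i^TK_{ni}\hat e_i$, where $\hat e_i=e_i(\hat\beta(W))$. We split this as $c_n=c_n^*+r_n$, with
$$c_n^*(W)=\frac1n\sum_i\operatorname{tr}(K_{ni}\hat S).$$

By the Gauss–Markov theorem, $c_n^*$ is minimized exactly at $W=\hat S^{-1}$. Also $c_n^*\to c$ in $C^2(\mathcal W)$ in probability. From (7),
$$n\{c_n^*(\hat R^{-1})-c_n^*(\hat S^{-1})\}\xrightarrow{d}q(G),\qquad q(g)=E|\dot\Delta[g]|^2\ \text{ for fixed } g.\tag{9}$$

We turn to $r_n$. The sample mean of any fixed polynomial in $X_i$, multiplied by $e_i$ or by $e_ie_i^T-R_0$, is $O_p(n^{-1/2})$. So are $\tilde\beta-\beta_0$, $\hat\beta(W)-\beta_0$, $H_n-H$ and $\Omega_n-\Omega$, together with their derivatives in $W$. Expanding the residuals and the matrices $K_{ni}$, we obtain in $C^1(\mathcal W)$
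$$r_n(W)=\frac1n\sum_i\operatorname{tr}\big[\{K_i(W)-EK_i(W)\}(e_ie_i^T-R_0)\big]+O_p(n^{-1}).\tag{10}$$
Hence $n\{r_n(\hat R^{-1})-r_n(\hat S^{-1})\}\xrightarrow{d}\Lambda(G)$, where $\Lambda$ is the Gaussian limit of $\sqrt n\,r_n'(W_0)$. This convergence is joint with (8) and (9).

We claim that $G$ is independent of $(\Lambda,\Delta)$. Since $\hat S=n^{-1}\sum_ie_ie_i^T+O_p(n^{-1})$, the influence function of $G$ is linear in $e_ie_i^T-R_0$. It is uncorrelated with the summands of (10) and their derivatives, because $K_i-EK_i$ is centred and independent of $e_i$. The influence function of $\Delta(W)$ is
$$\Omega^{1/2}\{H(W)^{-1}X_i^TW-H(W_0)^{-1}X_i^TW_0\}e_i .$$
It is uncorrelated with $e_ie_i^T$ if the third moments vanish. If instead the cell means are free, then $X_iN=I_m$ for a fixed matrix $N$, and so $E\{H(W)^{-1}X_i^TW\}=N$ for every $W$. The matrix in braces then has mean zero, with the same consequence. Joint normality proves the claim.

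Pass to a subsequence along which $\kappa_n/(\sqrt n+\kappa_n)\to\lambda\in[0,1]$, reading the ratio as 1 when $\kappa_n=\infty$. After positive rescaling, the difference of the two criteria converges to
$$O(G)+\lambda q(G),\qquad O(G)=(1-\lambda)\Gamma+\lambda\Lambda(G).$$
Replacing $G$ by $-G$ preserves the joint law of $(G,\Lambda,\Delta)$, reverses $O$ and preserves $q$. The events $\{O+\lambda q\le0\}$ and $\{-O+\lambda q\le0\}$ therefore have equal probability.

These two events are almost surely disjoint. For $\lambda=0$, this holds because $\Gamma\ne0$ almost surely. For $\lambda>0$, it holds because $q(G)>0$ almost surely: otherwise $\dot\Delta$ would vanish on the support of $G$, and $\Gamma$ would be zero. Each event thus has probability at most $1/2$, and the portmanteau theorem concludes the proof. ∎

In the AB/BA example, $H(W)$ and $\Omega$ are block diagonal, so $K_i$ does not depend on the sequence. Then $\Lambda=0$, and the rescaled CIC difference converges to $q(G)>0$.

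### A.3 Proof of Theorem 3.4

The main step is to show that a separated list places no restriction on the joint law of the $\Delta_k$, up to scale.

**Lemma A.1.** *Let the list be separated, and let $D_1,\dots,D_{M-1}$ be any centred, jointly Gaussian vectors in $\mathbb R^d$. There is a sequence of Gaussian linear models with $X_i=(I_m,\tilde X_i)$, and there are positive numbers $\eta\to0$, with the following properties. The matrix $\Omega$ is block diagonal, and every $\Delta_k$ vanishes in the first $m$ coordinates. In the last $d$ coordinates,*
$$\Omega\to I,\qquad T_0/\eta\xrightarrow{p}0,\qquad(\Delta_k/\eta)_{k\ge1}\xrightarrow{d}(D_k)_{k\ge1}.$$

*Proof.* Write $\bar W_k=\bar R_k^{-1}$. The $M-1$ vectors $\bar W_kf$ are linearly independent and $M-1<m$. We can therefore choose a unit vector $b$ and vectors $u_k$ such that
$$b^T\bar W_lf=0,\qquad u_k^T\bar W_lf=\delta_{kl}\qquad(k,l\ge1).$$
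Put $h_k=b^T\bar W_kb$, and note that $h_1=1$. Choose matrices $B_k$ with $\operatorname{Cov}(D_k,D_l)=B_kB_l^T$. For independent vectors $r$ and $r'$ of independent random signs, set
$$\tilde X=b\,r^T+\eta\sum_{k\ge1}h_k\,u_k(B_kr')^T .$$
Let the errors be $N(0,R_0)$, independent of $\tilde X$.

Since $E\tilde X=0$, every $H(W)$ is block diagonal, and the first block of $T(W)$ does not depend on $W$. In the second block,
$$H(W)=(b^TWb)I+\eta^2\tilde H(W),$$
where $\tilde H(W)$ is positive semidefinite and free of $\eta$. By construction, $\tilde X^T\bar W_kf=\eta h_kB_kr'$.

Fix $\eta$ and let $R_0\to ff^T$ along the sequence in the definition of a separated list. In the second block,
$$\operatorname{Cov}\{\xi(R_k^{-1}),\xi(R_l^{-1})\}\to\eta^2h_kh_lB_kB_l^T,$$
$$\operatorname{Var}T_0\preceq\frac{\Omega}{b^TR_0^{-1}b}\preceq(b^TR_0b)\,\Omega\to0 .$$
The last limit holds because $b^Tf=b^T\bar W_1f=0$.

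Now let $\eta\to0$. Then $H(\bar W_k)\to h_kI$ and $\Omega\to I$, so the covariances of the $\Delta_k/\eta$ approach $B_kB_l^T$. A diagonal sequence proves the lemma. ∎

*Proof of (i).* The selected interval covers whenever all $M$ intervals do. The limits $t_0,\dots,t_{M-1}$ of the studentized errors are centred and jointly Gaussian. Šidák's (1967) inequality gives
$$\Pr(\max_k|t_k|\le z)\ge\prod_k\Pr(|t_k|\le z)=(1-\gamma)^M .$$

*Proof of (ii).* Consider the event
$$\mathcal O=\{s_k(z^2-t_k^2)>0\ \text{ for all }k\ge1\}.$$
On this event, structure $k\ge1$ beats structure 0 exactly when its interval misses. The selected interval can then cover only if all $M$ intervals cover. The same reasoning applies to the finite-sample quantities. Since $\mathcal O$ is defined by strict inequalities, the portmanteau theorem gives
$$\limsup_n\text{coverage}\le\Pr(\max_k|t_k|\le z)+\Pr(\mathcal O^c).\tag{11}$$

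Let $\zeta_1,\dots,\zeta_{M-1}$ be standard normal and $\chi\sim N(0,I_\nu/\nu)$, all independent. Put $w=1/(z^2-1)$, which lies in $(0,1)$. Writing $\iota_k$ for the coordinate vectors of $\mathbb R^{M-1}$, define
$$D_1=\Big(\sqrt w\,\zeta_1\iota_1+\epsilon\sum_{k\ge2}\zeta_k\iota_k\ ;\ \sqrt{1-w}\,\chi\Big),$$
$$D_k=\epsilon^2\Big(\epsilon^2\zeta_k\iota_1+\zeta_k\iota_k\ ;\ -\frac{\epsilon z^2}{\sqrt{1-w}}\,\chi\Big),\qquad k\ge2 .$$
Take the first coordinate as the contrast. The standardized first coordinate of $D_k$ is $\zeta_k$ for every $k\geq1$.

As $\epsilon\to0$ and $\nu\to\infty$, we have $|\chi|^2\to1$ in probability. The scores (2), computed from the $D_k$, therefore satisfy
$$s_1=w(z^2-\zeta_1^2)+o_p(1),\qquad s_k=2\epsilon^3\{z^2-\zeta_k^2+o_p(1)\}\quad(k\ge2).$$
Fix $\epsilon$ and $\nu$ so that $s_k(z^2-\zeta_k^2)>0$ for all $k\ge1$ with probability above $1-\varepsilon/2$.

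Now apply Lemma A.1. In every model of the sequence, $t_0$ is standard normal and independent of $\Delta$. Along the sequence, the scores divided by $\eta^2$ converge to those of the $D_k$. Jointly with them, $(t_0,t_1,\dots,t_{M-1})$ converges to $(\zeta_0,\zeta_1,\dots,\zeta_{M-1})$, where $\zeta_0$ is a further independent standard normal variable. The right side of (11) is thus eventually below $(1-\gamma)^M+\varepsilon$.

*Proof of (iii).* Apply Lemma A.1 with $D_1=\zeta$ standard normal and $D_k=\tau\zeta$ for $k\ge2$, where $0<\tau<2$. Then $s_2<0$ exactly when $\zeta^2>2\tau/(2-\tau)$. The probability of this event tends to one as $\tau\to0$. ∎

*The treatment effect in Section 4.* For that list, all the vectors $\bar W_kf$ are symmetric under time reversal. We may therefore take $b$ proportional to $(1,0,-1)^T\otimes\mathbf 1_L$. Append a zero coordinate to each $D_k$. The corresponding column of $\tilde X$ is $x_0=\pm b$, a multiple of the centred treatment indicator of AAB/BAA.

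Let $x_1$ be the column of the contrast used in (ii), and let $\theta_0,\theta_1$ be the coefficients of $x_0,x_1$. The proof of (ii) applies unchanged to the contrast $\theta_0+\theta_1$. This is the coefficient of $x_0$ when the covariate $x_1$ is replaced by $x_1-x_0$, and QIC is invariant under that reparametrization.

### A.4 Proof of Theorem 3.5

*Upper bounds.* Since $s_J\le s_0=0$,
$$|\Delta_J-\Delta_1|^2+2v_J\le|\Delta_1|^2.\tag{12}$$
Hence $|\Delta_J|\le2|\Delta_1|$, which gives the bound in (i).

For (ii), write $\|D\|=(E|D|^2)^{1/2}$. For a centred Gaussian vector $D$, the Gaussian Poincaré inequality gives $\operatorname{Var}|D|\le\lambda_{\max}(\operatorname{Var}D)$. Therefore
$$E(|D|-\|D\|)^2=2\|D\|(\|D\|-E|D|)\le2\operatorname{Var}|D|\le2\lambda_{\max}(\operatorname{Var}D).$$
Let $\delta$ be the maximum of $\big||D|-\|D\|\big|$ over the vectors $D=\Delta_k$ and $D=\Delta_k-\Delta_1$. Then $E\delta^2\le M(2\sigma^2+8\sigma^2)=10M\sigma^2$.

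On the event $J=k$, inequality (12) implies
$$(\|\Delta_k-\Delta_1\|^2+2v_k)^{1/2}\le\sqrt{v_1}+2\delta .$$
The square of the left side equals $3\|\Delta_k-\Delta_1/3\|^2+2v_1/3$. It follows that $\|\Delta_k-\Delta_1/3\|\le\sqrt{v_1}/3+2\delta$, and hence
$$|\Delta_J|\le\tfrac23\sqrt{v_1}+3\delta .$$
Taking $L^2$ norms and using $3\sqrt{10}<10$ proves the bound in (ii).

*Sharpness.* The ratios $\mathcal E/v_1$ and $\sigma^2/v_1$ do not depend on scale. Suppose that centred Gaussian configurations converge to one without ties. They eventually have no ties themselves, $\sigma^2/v_1$ converges, and $\mathcal E/v_1$ is lower semicontinuous by the continuous mapping theorem and Fatou's lemma.

Separated lists exist for every $M$. Take $m\ge M$, $f=\mathbf 1$ and an exchangeable structure 0. For $k\ge2$, let $R_k$ be the identity with the entries $(1,k)$ and $(k,1)$ replaced by $1/2$. The vectors $f$ and $R_k^{-1}f=f-(\iota_1+\iota_k)/3$, with $\iota_k$ now in $\mathbb R^m$, are linearly independent. By Lemma A.1 it suffices to exhibit suitable configurations.

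For (i), fix $0<\tau<2$ and $0<\epsilon<1$, and let $D_1=\chi\sim N(0,I_\nu/\nu)$. Choose finitely many pairwise nonparallel unit vectors $y_k$ such that $\max_k(y_k^Tx)^2\ge(1-\epsilon)|x|^2$ for all $x\in\mathbb R^\nu$. Put $D_k=\tau y_ky_k^T\chi$ for $k\ge2$. Then
$$s_1=2-|\chi|^2,\qquad s_k=-\tau(2-\tau)(y_k^T\chi)^2+2\tau^2/\nu ,$$
and there are no ties. As $\nu\to\infty$, with probability tending to one the winner is the $k\ge2$ that maximizes $(y_k^T\chi)^2$. Thus $\liminf\mathcal E/v_1\ge\tau^2(1-\epsilon)$, which can be made arbitrarily close to 4.

For (ii), take $M=3$, $D_1=\chi$ and $D_2=\tau\chi$ with $0<\tau<2/3$. Then $\sigma^2/v_1=1/\nu\to0$. Moreover, $s_1\to1$ and $s_2\to3\tau^2-2\tau<0$ in probability. Structure 2 is selected with probability tending to one, and $\mathcal E/v_1\to\tau^2$, which can be made arbitrarily close to $4/9$. ∎
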